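\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\F}{\mathbb F}
\newcommand{\Ent}{\mathsf H}
\newcommand{\bE}{\mathbf E}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calZ}{{\cal Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Reed--Muller Encoding, the Random Energy Model in a Magnetic Field, and the Shannon Limit of Joint Source--Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known correspondence between joint source--channel coding and the random energy model (REM) in a magnetic field concerns codes drawn at random. We replace the random code by one fixed algebraic map: the source bits are the coefficients of a Boolean polynomial, and its values are transmitted. For every bandwidth ratio $\theta$, with the longer of the two blocks having length $2^m$, the equivocation per source bit tends to Shannon's bound. This holds for memoryless binary sources over binary memoryless symmetric channels, and for very weak Bernoulli binary sources and additive noises, although the encoder depends on neither source nor channel. For a biased memoryless source and a symmetric channel of capacity $C$, the bit error probability of optimal decoding vanishes whenever the entropy is below $\theta C$. Over the binary symmetric channel, if the entropy of this source is at least $\theta C$, the code has the free energy and magnetization of the REM at every temperature, as well as the optimal correct decoding exponent. If the entropy is smaller, the code is ferromagnetic at least up to the freezing temperature. The main tool is a limit theorem for Kronecker powers, proved with the entropic polynomial Freiman--Ruzsa theorem.
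\end{abstract}

\section{Introduction}

Statistical mechanics usually enters coding theory through ensembles. Sourlas \cite{Sourlas} linked ensembles of channel codes to Derrida's random energy model (REM) \cite{Derrida}, and Merhav \cite{Merhav} carried this link over to joint source--channel coding. There, the bias of the source acts as a magnetic field, the decoder has ferromagnetic, paramagnetic and glassy phases, and the glassy free energy determines the exponent of correct decoding. The analysis rests on the independence of the codewords, so it leaves open whether the picture describes any classical, structured code. Physicists have asked the parallel question of whether deterministic interactions can imitate random ones \cite{BM},\cite{MPR}.

For equiprobable messages, much is now known. Reed--Muller (RM) codes achieve capacity on erasure channels \cite{KKMPSU}, on all binary memoryless symmetric (BMS) channels \cite{RP},\cite{AS},\cite{ASSV}, and there are extensions to finite--state channels \cite{PKCR}. These theorems concern the {\it set} of codewords. In a magnetic field, the {\it assignment} of messages to codewords is decisive. For example, with one channel use per source bit, the set of codewords of an invertible encoder is the whole space, and the identity assignment is just uncoded transmission. A biased prior on the messages also destroys the affine symmetry on which those proofs depend. Of course, the Shannon limit can be reached explicitly by separate source and channel codes, such as polar codes \cite{Arikan} and their universal versions \cite{HU},\cite{ST}, but such a scheme is built for a prescribed intermediate rate.

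In this work, we show that the textbook RM encoder, fed with the uncompressed source, attains the Shannon limit of joint source--channel coding in the sense of equivocation (Theorem 1). For biased memoryless sources over BMS channels, it does so also in the sense of bit error probability. In particular, Ar\i kan's square transform, with no frozen bits at all, is optimal under maximum a--posteriori (MAP) decoding along the entire curve on which the source entropy equals the capacity. To our knowledge this is new even for erasures. For the binary symmetric channel (BSC), we then recover the phase diagram of \cite{Merhav}, except for a high--temperature region at strong fields (Theorem 3), and the correct decoding exponent (Theorem 4). We make no claim of vanishing word error probability or of efficient decoding.

These results follow from a formula for the limiting equivocation under Kronecker powers, valid for arbitrary pairs of conditionally independent binary random vectors, uniformly in their dimension (Theorem 2). It needs no symmetry. The idea of applying the Freiman--Ruzsa theorem of \cite{GGMT} when an entropy recursion stalls is due to Abbe, Sandon, Shashkov and Viazovska \cite{ASSV}, who identify the resulting subspace by symmetry. Here that is not possible, and we instead follow the dimension of the subspace through several levels of the recursion.

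The paper is organized as follows. Section 2 gives background on the REM, on entropies of sums and on RM codes. Section 3 defines the code and finds its equivocation. Section 4 derives the phase diagram and the correct decoding exponent.

\section{Background}

Logarithms are natural, $h(\cdot)$ is the binary entropy function, and $[t]_+=\max\{t,0\}$. Entropy is denoted by $\Ent$, and $H$ is reserved for the magnetic field. Vectors are rows over $\F=\mathrm{GF}(2)$.

\subsection{Joint Source--Channel Coding and the REM}

Let a source emit $N$ i.i.d.\ Bernoulli$(q)$ bits $u$, encoded as $x(u)\in\F^n$ and sent over a BSC$(p)$, where $0<q,p<1/2$ and $n/N\to\theta$. The capacity is $C=\ln2-h(p)$. The spins are $(-1)^{u_i}$, their average is the {\it magnetization}, and the field is $H=\frac12\ln\frac{1-q}{q}$. Put $B=\ln\frac{1-p}p$. Given the output $y$, the partition function at inverse temperature $\beta$ is
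$$\calZ(\beta)=\sum_u[P(u)P(y|x(u))]^\beta .$$
The {\it free energy} is $-\ln\calZ(\beta)/(N\beta)$, and a {\it Gibbs sample} is a message drawn with probability proportional to its term in $\calZ(\beta)$. For $\beta=\infty$, the free energy is $-\frac1N\ln\max_uP(u)P(y|x(u))$, and a Gibbs sample is any maximizer, i.e., a word MAP estimate.

A message has {\it type} $(\alpha,\delta)$ if it has weight $N\alpha$ and its codeword is at distance $n\delta$ from $y$. Define
\begin{align*}
s(\alpha,\delta)&=h(\alpha)+\theta[h(\delta)-\ln2],\\
e(\alpha,\delta)&=-\ln(1-q)-\theta\ln(1-p)+2H\alpha+\theta B\delta .
\end{align*}
For a random code, the incorrect messages have the free energy \cite{Merhav}
\begin{equation}\label{Fe}
F_e(\beta)=\min_{\{(\alpha,\delta):\ s(\alpha,\delta)\ge0\}}\ [e(\alpha,\delta)-s(\alpha,\delta)/\beta].
\end{equation}
Let $q_\beta=q^\beta/[q^\beta+(1-q)^\beta]$, define $p_\beta$ likewise, and let $\beta_{pg}$ be the unique root of the decreasing function $s(q_\beta,p_\beta)$. The unique minimizer in (\ref{Fe}) is $(q_{\beta'},p_{\beta'})$ with $\beta'=\min\{\beta,\beta_{pg}\}$, and its magnetization is $\tanh(\beta'H)$. The range $\beta<\beta_{pg}$ is paramagnetic. The range $\beta\ge\beta_{pg}$ is glassy, and there $F_e$ is a constant $F_g$. The correct message contributes the ferromagnetic value $F_f=h(q)+\theta h(p)$. Note that $h(q)\ge\theta C$ if and only if $\beta_{pg}\ge1$.

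\subsection{Entropies of Sums}

For a subspace $V\subseteq\F^b$, let $[A]_V$ be the coset $A+V$, and let $\xi_V$ be uniform on $V$ and independent of everything else. For a random vector $A$ with side information $S$, put
$$\Ent_V(A|S)\dfn\Ent(A\,|\,[A]_V,S).$$
Directly from the definition,
\begin{gather}
0\le\Ent_{V'}(A|S)-\Ent_V(A|S)\le\ln|V'|-\ln|V|\qquad(V\subseteq V'),\label{mono}\\
\Ent(A+\xi_V|S)-\Ent(A|S)=\ln|V|-\Ent_V(A|S).\label{smooth}
\end{gather}
For independent $A_1,A_2,A_3$, the Kaimanovich--Vershik inequality states that
\begin{equation}\label{KV}
\Ent(A_1+A_2+A_3)-\Ent(A_1+A_2)\le\Ent(A_1+A_3)-\Ent(A_1).
\end{equation}
The Ruzsa distance $d(A_1;A_2)=\Ent(A_1+A_2)-\frac12\Ent(A_1)-\frac12\Ent(A_2)$, computed with independent copies, is non--negative and obeys the triangle inequality (see \cite{GGMT} for these facts). The {\it entropic polynomial Freiman--Ruzsa theorem} \cite[Theorem 1.8]{GGMT} asserts that for any $A_1,A_2$ in $\F^b$, there is a subspace $W$ with
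\begin{equation}\label{PFR}
d(A_1;\xi_W)+d(A_2;\xi_W)\le11\,d(A_1;A_2).
\end{equation}

\subsection{Reed--Muller Codes}

Index $L=2^m$ positions by the subsets $\sigma$ of $\{1,\ldots,m\}$, ordered by $\sum_{i\in\sigma}2^{i-1}$, and let
$$G_m=\begin{pmatrix}1&1\\0&1\end{pmatrix}^{\otimes m},\qquad\mbox{that is,}\qquad(uG_m)_\tau=\sum_{\sigma\subseteq\tau}u_\sigma .$$
Then $uG_m$ is the truth table of the polynomial $\sum_\sigma u_\sigma\prod_{i\in\sigma}z_i$, and $G_m^2=I$. The rows with $|\sigma|\le k$ span the code $\RM(k)$, whose dimension we write as $R_kL$, with $\RM(-1)=\{0\}$. Consecutive rates $R_k$ differ by $O(1/\sqrt m)$. We need two facts.

The first is the theorem of Reeves and Pfister \cite{RP}: over a fixed BMS channel, RM codes of growing length, whose rates converge to a limit below capacity, have vanishing code--bit error probability for equiprobable codewords. By Fano's inequality, their equivocation is $o(L)$.

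The second is that every subspace $V$ invariant under the invertible affine substitutions of $(z_1,\ldots,z_m)$ is an RM code \cite{Delsarte}. Indeed, let $f\in V$ have degree $k$. Adding to $f$ its image under $z_i\mapsto z_i+z_j$ replaces $z_i$ by $z_j$ in the top monomials that contain $z_i$ but not $z_j$, and deletes the other top monomials. Repeating this and permuting variables gives every monomial of degree $k$, modulo lower degrees. If $k\ge1$, some difference of $f$ and a translate has degree $k-1$, and induction gives $\RM(k)\subseteq V$.

\section{The Code and its Equivocation}

Fix $\theta>0$. Take $(N,n)=(\lfloor L/\theta\rfloor,L)$ if $\theta\ge1$, and $(N,n)=(L,\lfloor\theta L\rfloor)$ if $\theta\le1$. Let $\calA$ consist of $N$ subsets of smallest cardinality and $\calB$ of $n$ subsets of largest cardinality, with ties broken arbitrarily. Let $G$ be the $\calA\times\calB$ submatrix of $G_m$, with rows and columns kept in their order. The encoder is $x(u)=uG$, and the output is
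$$Y=UG+Z,$$
where $Z$ is the noise. Encoding takes $O(L\log L)$ operations. We consider two models.

\begin{itemize}
\item[(M)] {\it Memoryless.} The source bits, each paired with a side information variable, are i.i.d. So are the noise bits, each paired with a channel state. The two sequences are independent, and the decoder knows the collection $S$ of all side information variables and states. Let $h_U$ and $h_Z$ be the conditional entropies per bit. Every BMS channel has this form, the state being its random crossover probability.
\item[(B)] {\it With memory.} The source and the noise are independent, stationary, very weak Bernoulli binary processes with entropy rates $h_U$ and $h_Z$, and $S$ is empty. The very weak Bernoulli property means that the conditional law of $k$ consecutive bits given the past can be coupled with their unconditional law so that the expected fraction of disagreements, averaged over the past, tends to zero as $k\to\infty$. Irreducible aperiodic finite Markov chains and their functions are examples \cite{Shields}.
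\end{itemize}

\begin{theorem}
In both models, with $C=\ln2-h_Z$,
$$\lim_{m\to\infty}\frac1N\,\Ent(U|Y,S)=[h_U-\theta C]_+ .$$
If the source is i.i.d.\ Bernoulli$(q)$ with $0<q<1/2$, the channel is BMS, and $h(q)<\theta C$, then the average error probability per source bit of the symbol MAP decoder tends to zero.
\end{theorem}

No encoder has a smaller limit, since
\begin{equation}\label{balance}
\Ent(U|Y,S)=\Ent(U|S)+\Ent(Z|S)-\Ent(Y|S)\ge Nh_U-nC.
\end{equation}
The rest of this section proves the upper bound and the statement on bit errors.

\subsection{A Limit Theorem for Kronecker Powers}

A {\it system} of dimension $b$ is a triple $(X,Z,S)$ in which $X,Z\in\F^b$ are conditionally independent given $S$. Write $Y=X+Z$ and $O=(Y,S)$, and define
$$\Phi=\Ent(X|O),\qquad\Delta=\max_V\,\big[\Ent_V(X|S)+\Ent_V(Z|S)-\ln|V|\big],$$
the maximum being over subspaces of $\F^b$. Take $2^J$ independent copies $(X_\sigma,Z_\sigma,S_\sigma)$, $\sigma\subseteq\{1,\ldots,J\}$. Let $\Phi_J$ be the joint entropy of the $X_\sigma$ given all $S_\sigma$ and all $\sum_{\sigma\subseteq\tau}X_\sigma+Z_\tau$.

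\begin{theorem}
There is a sequence $\epsilon_J\to0$ such that every system, of every dimension $b$, satisfies
$$\Delta\le2^{-J}\Phi_J\le\Delta+\epsilon_Jb .$$
\end{theorem}

We begin with three elementary relations. First, $\Ent(X|S)+\Ent(Z|S)=\Phi+\Ent(Y|S)$. Subtracting the same identity for the cosets modulo $V$ gives
\begin{equation}\label{split}
\Phi=\Ent_V(X|S)+\Ent_V(Z|S)-\Ent_V(Y|S)+\Ent([X]_V\,|\,[Y]_V,S).
\end{equation}

Next, let primes denote an independent copy of the system. Its {\it double} is
$$X^+=(X,X+X'),\qquad Z^+=(Z,Z'),\qquad S^+=(S,S'),$$
with observation $O^+=(O,X+Y',S')$. Doubling $J$ times gives the system that defines $\Phi_J$. Since $\Ent(X'|X,O^+)=\Ent(X'|O')=\Phi$, the chain rule gives
\begin{equation}\label{gain}
\Phi^+=2\Phi-\gamma,\qquad\gamma\dfn I(X;O^+|O)=\Ent(X+Y'|O,S')-\Ent(Y'|S')\ge0 .
\end{equation}

Finally, for a subspace $V\subseteq\F^b\times\F^b$, let $V_1$ be its projection on the first factor and let $V_2=\{w:(0,w)\in V\}$, so that $|V|=|V_1||V_2|$. The coset $[X^+]_V$ determines $[X]_{V_1}$, and together with $X$ it determines $[X']_{V_2}$. Hence $\Ent_V(X^+|S^+)\le\Ent_{V_1}(X|S)+\Ent_{V_2}(X|S)$. The same holds for $Z^+$, and so
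\begin{equation}\label{tensor}
\Delta^+\le2\Delta .
\end{equation}

The task is to show that the gain $\gamma$ cannot remain negligible while $\Phi$ substantially exceeds $\Delta$. In the remainder of this subsection, all objects, including $b$, are members of sequences, and $o(b)$ denotes a quantity whose ratio to $b$ tends to zero. Say that a sequence of subspaces $W$ {\it covers} $(X,O)$ if $\Ent([X]_W|O)=o(b)$.

\begin{lemma}
Let $(A,Q)$ be independent of $(X,O)$, with $A\in\F^b$, and suppose that
\begin{equation}\label{absorb}
\Ent(A+X|Q,O)-\Ent(A|Q)=o(b).
\end{equation}
Then some $W$ covers $(X,O)$ and satisfies $\Ent(A+\xi_W|Q)-\Ent(A|Q)=o(b)$.
\end{lemma}

\begin{proof}
Let $\eta$ be the left side of (\ref{absorb}), and choose integers $M\to\infty$ so slowly that $2^M\eta=o(b)$. For independent copies $(X_i,O_i)$, put $\Sigma_k=X_1+\cdots+X_k$, $O^k=(O_1,\ldots,O_k)$ and $a_k=\Ent(\Sigma_k|O^k)$. The $a_k$ are non--decreasing and at most $b\ln2$. Thus some $k\in\{1,2,4,\ldots,2^{M-1}\}$ has
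$$\kappa\dfn a_{2k}-a_k\le(b\ln2)/M=o(b).$$

Let $\Sigma_o$ have the law of $\Sigma_k$ given $O^k=o$. The mean of $d(\Sigma_o;\Sigma_{o'})$ over independent $o,o'$ is $\kappa$. Choose $o'$ with $\bE_o\,d(\Sigma_o;\Sigma_{o'})\le\kappa$. Applying (\ref{PFR}) to $\Sigma_{o'}$ and one $\Sigma_o$ within distance $\kappa$ of it, we get $W$ with $d(\Sigma_{o'};\xi_W)\le11\kappa$. Hence $\bE_o\,d(\Sigma_o;\xi_W)\le12\kappa$. (This way of handling the conditioning is from \cite[Corollary 5.5]{ASSV}.) Equivalently,
$$\Ent([\Sigma_k]_W|O^k)+\big[\Ent(\Sigma_k+\xi_W|O^k)-a_k\big]\le24\kappa,$$
and both terms are non--negative. The first is at least $\Ent([X]_W|O)$, so $W$ covers. Applying (\ref{KV}) conditionally, first once and then $k$ times,
\begin{align*}
\Ent(A+\xi_W|Q)&\le\Ent(A+\Sigma_k+\xi_W|Q,O^k)\\
&\le\Ent(A+\Sigma_k|Q,O^k)+24\kappa\ \le\ \Ent(A|Q)+k\eta+24\kappa.\qedhere
\end{align*}
\end{proof}

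After passing to a subsequence, there is a smallest cover. To see this, let $v(l)$ be the least value of $\frac1b\ln|W|$ subject to $\Ent([X]_W|O)\le b/l$. Pass to a subsequence along which $v(l)$ converges for every integer $l$, and let $v$ be the supremum of the limits. Letting $l$ grow slowly enough, the minimizers form a cover $V$ with $\frac1b\ln|V|\to v$, while every cover $W$ has $\ln|W|\ge\ln|V|-o(b)$. This persists along further subsequences. We call $V$ an {\it ambiguity space}. The intersection of two covers is a cover, and therefore $V$ has two properties.

\begin{itemize}
\item[(P1)] If $\pi$ is linear and $\Ent(\pi X|O)=o(b)$, then $\ln|\pi(V)|=o(b)$, because $V\cap\ker\pi$ covers. Consequently, $\Ent(\pi A\,|\,[A]_V)=o(b)$ for every random vector $A$.
\item[(P2)] If $(A,Q)$ is as in Lemma 1, then $\Ent_V(A|Q)=\ln|V|-o(b)$. This follows from (\ref{smooth}), since $\Ent(A+\xi_V|Q)\le\Ent(A+\xi_{V+W}|Q)\le\Ent(A+\xi_W|Q)+\ln(|V|/|V\cap W|)$.
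\end{itemize}

The next lemma is the main step. If the entropy recursion stalls with $\Phi$ above $\Delta$, then the ambiguity space must grow.

\begin{lemma}
Suppose that $\gamma=o(b)$, and let $V$ and $V^+$ be ambiguity spaces of $(X,O)$ and $(X^+,O^+)$. Then
$$\Phi\le\Delta+\ln|V^+|-2\ln|V|+o(b).$$
\end{lemma}

\begin{proof}
Write $[\,\cdot\,]$ for $[\,\cdot\,]_V$. By (\ref{gain}), property (P2) applies to $(A,Q)=(Y',S')$, so $\Ent_V(Y|S)=\ln|V|-o(b)$. In view of (\ref{split}), it is enough to prove that
\begin{equation}\label{goal}
\Ent([X]\,|\,[Y],S)\le\ln|V^+|-2\ln|V|+o(b).
\end{equation}
We know that $[X]$ is essentially determined by $(Y,S)$. The difficulty is to replace $Y$ by $[Y]$.

{\it Step 1: the structure of $V^+$.} Let $\tilde V=\{(v,w):(v,v+w)\in V^+\}$, so that the coset of $(X,X')$ modulo $\tilde V$ has entropy $o(b)$ given $O^+$. Define $V_1,V_2$ from $\tilde V$ as above, and let $\pi:\F^b\to\F^b/V_2$ be the quotient map. The rule $\Lambda v=\pi w$ for $(v,w)\in\tilde V$ defines a linear map on $V_1$, which we extend linearly to $\F^b$. Both $[X]_{V_1}$ and $\Lambda X+\pi X'$ are functions of the above coset. The first satisfies
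$$\Ent([X]_{V_1}|O)\le\Ent([X]_{V_1}|O^+)+\gamma=o(b).$$
So $V_1$ covers $(X,O)$, and $|V_1||V_2|=|V^+|$ gives
\begin{equation}\label{V2}
\ln|V_2|\le\ln|V^+|-\ln|V|+o(b).
\end{equation}
For the second, define $\Gamma=\pi X+\Lambda Y$. Its copy is $\Gamma'=(\Lambda X+\pi X')+\Lambda(X+Y')$, and $X+Y'$ is part of $O^+$. Hence
\begin{equation}\label{Gam}
\Ent(\Gamma|O)=\Ent(\Gamma'|X,O^+)\le\Ent(\Gamma'|O^+)=o(b).
\end{equation}
In particular $\Ent(\pi X|O)=o(b)$, so (P1) applies to $\pi$.

{\it Step 2: $\Gamma$ can be read from $[Y]$.} By the chain rule, (\ref{gain}) and (\ref{Gam}),
\begin{align*}
\Ent(X+Y'|O,S',\Gamma')&=\Ent(X+Y'|O,S')+\Ent(\Gamma'|O^+)-\Ent(\Gamma'|S')\\
&=\Ent(Y'|S')-\Ent(\Gamma'|S')+o(b)\ \le\ \Ent(Y'|S',\Gamma')+o(b).
\end{align*}
Thus (P2) applies also to $A=Y'$ and $Q=(S',\Gamma')$, giving $\Ent_V(Y|S,\Gamma)=\ln|V|-o(b)$. As $\Ent_V(Y|S)\le\ln|V|$, we get $I(Y;\Gamma\,|\,[Y],S)=o(b)$. Together with (\ref{Gam}), this yields
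\begin{equation}\label{read}
\Ent(\Gamma\,|\,[Y],S)=o(b).
\end{equation}

{\it Step 3: $\Lambda$ is negligible on $V$.} By the conditional independence of $X$ and $Z$, and since $\Lambda Y=\Gamma+\pi X$,
$$\Ent(\Lambda X\,|\,[X],S)=\Ent(\Lambda Y\,|\,[X],Z,S)\le\Ent(\Gamma\,|\,[Y],S)+\Ent(\pi X\,|\,[X])=o(b).$$
Since $V$ covers, $\Ent(\Lambda X|O)=o(b)$. Now (P1) gives $\Ent(\Lambda Y\,|\,[Y])=o(b)$, and then (\ref{read}) gives $\Ent(\pi X\,|\,[Y],S)=o(b)$. Finally,
$$\Ent([X]\,|\,\pi X)\le\ln\frac{|V_2|}{|V\cap V_2|}=\ln|V_2|-\ln|V|+\ln|\pi(V)| .$$
The last term is $o(b)$, so (\ref{V2}) implies (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
For the lower bound, apply (\ref{split}) to the $J$--fold double and to the product of $2^J$ copies of $V$, a subspace preserved by the transform. The last term of (\ref{split}) is non--negative, and the subtracted term is at most $2^J\ln|V|$.

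By (\ref{gain}), $\varphi_j\dfn\Phi_j/(2^jb)\in[0,\ln2]$ is non--increasing in $j$. If the upper bound fails, there is therefore $\eta>0$ and, for every $J$, a system with $\varphi_J\ge\Delta/b+\eta$. Fix an integer $K>(2\ln2)/\eta$. For each large $J$, there is $j\le J-K$ with $\varphi_j-\varphi_{j+K}\le(\ln2)/\lfloor J/K\rfloor$. The levels $j,\ldots,j+K$ form $K+1$ sequences of systems, indexed by $J$, and the $K$ doublings between them satisfy the hypothesis of Lemma 2. Pass to a subsequence on which all of them have ambiguity spaces, with normalized logarithmic sizes tending to $v_0,\ldots,v_K\in[0,\ln2]$. Lemma 2 and (\ref{tensor}) give
$$\eta\le\varphi_{j+i}-\Delta/b\le2(v_{i+1}-v_i)+o(1),\qquad0\le i<K.$$
Summing, $K\eta\le2\ln2$, a contradiction.
\end{proof}

\subsection{Evaluating the Maximum over Subspaces}

\begin{lemma}
Let $A\in\F^b$, $b=2^t$, have coordinates that are i.i.d.\ jointly with their side information, with a fixed law of conditional entropy $h_A$.
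\begin{itemize}
\item[(a)] $\Ent_V(A|S)\le h_A\dim V$ for every subspace $V$.
\item[(b)] As $t\to\infty$, uniformly in real $\lambda$ and in $k_1\le k_2$,
$$\max_{\RM(k_1)\subseteq V\subseteq\RM(k_2)}\frac{\Ent_V(A|S)-\lambda\dim V}{b}\le\max_{R\in\{R_{k_1},R_{k_2}\}}\big\{[h_A-(1-R)\ln2]_+-\lambda R\big\}+o(1).$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $\dim V$ coordinates on which $V$ projects bijectively. These coordinates of $A$, together with $[A]_V$, determine $A$.

(b) We use an argument familiar from Harder--Narasimhan theory. By submodularity of entropy, $f(V)=\Ent_V(A|S)=\Ent(A|S)-\Ent([A]_V|S)$ satisfies $f(V+V')+f(V\cap V')\ge f(V)+f(V')$. So a sum of maximizers is a maximizer, and there is a unique largest one. It is invariant under the affine group, which permutes the coordinates. Hence it is $\RM(k)$ for some $k_1\le k\le k_2$.

Now $f(V)$ is the equivocation of a uniform codeword of $V$ over the BMS channel with noise $A$ and state $S$. By \cite{RP}, $f(\RM(k))=o(b)$ whenever $R_k$ tends to a limit below $1-h_A/\ln2$. By (\ref{mono}) and the vanishing spacing of the rates, it follows that
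$$f(\RM(k))\le b\,[h_A-(1-R_k)\ln2]_++o(b)$$
uniformly in $k$. The expression in braces is convex in $R$, so it is largest at an endpoint.
\end{proof}

\subsection{Proof of Theorem 1}

Pad $U$ with zeros outside $\calA$, and pad $Z$ with independent fair bits outside $\calB$. This replaces $G$ by $G_m$ without changing the equivocation. We may also include in $S$ irrelevant variables at the padded positions. If $(\tilde U,\tilde Z)$ is another pair on the same probability space, then conditioning on the two differences shows that
\begin{equation}\label{cont}
|\Ent(U|Y,S)-\Ent(\tilde U|\tilde Y,S)|\le\Ent(U+\tilde U)+\Ent(Z+\tilde Z).
\end{equation}
Thus, changing $o(L)$ elements of $\calA$ or $\calB$ costs $o(L)$.

In particular, we may let membership in $\calA$ and $\calB$ ignore $j=o(\sqrt m)$ of the variables, selecting subsets by their cardinality within the other $m-j$ variables, with the same limiting densities. Indeed, both versions of $\calA$ lie between sets of the form $\{|\sigma|\le r\}$ and $\{|\sigma|\le r+j+1\}$, and their sizes agree up to $o(L)$. They therefore differ in $o(L)$ elements. The same applies to the complement of $\calB$.

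\medskip\noindent{\it Model (M).}
Let membership ignore the last $J=\lfloor m^{1/4}\rfloor$ variables, and put $t=m-J$ and $b=2^t$. The coded system is then the $J$--fold double of a system $(X,Z,S)$ of dimension $b$, in which $X=UG_t$ and $U,Z$ are padded memoryless vectors. By Theorem 2, it suffices to show that
\begin{equation}\label{need}
\Delta\le b\,\min\{1,1/\theta\}\,[h_U-\theta C]_++o(b).
\end{equation}
Note that $\Ent_V(X|S)=\Ent_{VG_t}(U|S)$.

Suppose $\theta\ge1$. We may take the source positions to be $\{|\sigma|\le r\}$ with $R_r\to1/\theta$, so that $X\in\RM(r)$. Replacing $V$ by $V\cap\RM(r)$ leaves $\Ent_V(X|S)$ unchanged and, by (\ref{mono}), does not decrease $\Ent_V(Z|S)-\ln|V|$. The proof of Lemma 3(a) gives $\Ent_V(X|S)\le h_U\dim V$. Then Lemma 3(b), for the noise and $\lambda=\ln2-h_U$, gives
$$\frac\Delta b\le\max\Big\{0,\ \Big[\frac{\ln2}\theta-C\Big]_+-\frac{\ln2-h_U}\theta\Big\}+o(1)=\Big[\frac{h_U}\theta-C\Big]_++o(1).$$

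Suppose $\theta\le1$. We may take the unsent positions to be $\{|\tau|\le r\}$ with $R_r\to1-\theta$. Let $V_0$ be the space of vectors supported there. The law of $Z$ given $S$ is invariant under translations by $V_0$. By (\ref{mono}) and (\ref{smooth}), we may therefore assume $V\supseteq V_0$. Lemma 3(a), applied to the transmitted positions, gives $\ln|V|-\Ent_V(Z|S)\ge C(\dim V-\dim V_0)$. Moreover, $VG_t\supseteq V_0G_t=\RM(r)$. Lemma 3(b), for the source and $\lambda=C$, now gives
$$\frac\Delta b\le\max\big\{[h_U-\theta\ln2]_+,\ h_U-\theta C\big\}+o(1)=[h_U-\theta C]_++o(1).$$
This proves (\ref{need}).

\medskip\noindent{\it Model (B).}
We reduce to (M) by the standard device of decoding interleaved columns successively (cf.\ \cite{MB}). Fix $k=2^\ell$, and let membership ignore the first $\ell$ variables. The source positions and the transmitted positions then consist of whole runs of length $k$. All but $o(L)$ of these runs carried $k$ consecutive bits of the original process. Couple these runs, one after another, with independent runs having the stationary $k$--bit law. Conditioning on only part of the past does not increase the average coupling cost, by convexity. Do this separately for the source and the noise. By the very weak Bernoulli property and (\ref{cont}), the equivocation changes by at most $\eta_kN+o(N)$, where $\eta_k\to0$ as $k\to\infty$.

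In the new model, let $U^{(i)}$ and $Z^{(i)}$ collect the $i$--th bits of all runs, and let $\hat G$ be our generator matrix for $m-\ell$ variables. Since $G_\ell$ is upper triangular with unit diagonal, $Y$ and $U^{(1)},\ldots,U^{(i-1)}$ determine $Z^{(1)},\ldots,Z^{(i-1)}$ and $U^{(i)}\hat G+Z^{(i)}$. This is an instance of (M), with the earlier bits of each run as side information. By the chain rule,
$$\limsup_{m\to\infty}\frac{\Ent(U|Y)}N\le\eta_k+\frac1k\sum_{i=1}^k\Big[\Ent(U_i|U_1^{i-1})-\theta\big(\ln2-\Ent(Z_i|Z_1^{i-1})\big)\Big]_+ .$$
As $k\to\infty$, the right side tends to $[h_U-\theta C]_+$.

\medskip\noindent{\it Bit errors.}
Choose $q'\in(q,1/2)$ with $h(q')<\theta C$. Let $M$ be uniform on $\F^N$, let $D=M+U$, and obtain $D'$ from $D$ through a further BSC, chosen so that $M+D'$ is Bernoulli$(q')$. Put $O=(MG+Z,S)$. By linearity, estimating $M$ from $(D,O)$ is equivalent to estimating $U$ from $(Y,S)$. The same holds for $D'$ with $q'$ in place of $q$, so $\Ent(M|D',O)=o(N)$. With ${\cal F}_i=(\{D_j\}_{j\ne i},D',O)$,
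$$o(N)=I(M;D|D',O)\ge\sum_i\big[\Ent(D_i|{\cal F}_i)-\Ent(D_i|M_i,D_i')\big]=\sum_iI(M_i;D_i|{\cal F}_i).$$
Given ${\cal F}_i$, the channel from $M_i$ to $D_i$ is one of two fixed channels of positive capacity. By concavity of mutual information in the input law, the $i$--th term is at least a fixed positive multiple of the MAP error probability of $M_i$ given ${\cal F}_i$. That probability is at least the one given $(D,D',O)$, which equals the MAP error probability of $U_i$ given $(Y,S)$. This completes the proof. \qed

\medskip\noindent{\bf Discussion:}
For $\theta=1$, Lemma 3(a) alone gives (\ref{need}), so neither symmetry nor \cite{RP} is used. The result then reads
$$\frac1L\,\Ent(UG_m+Z)\to\min\{\ln2,\ h_U+h_Z\}$$
for all independent very weak Bernoulli $U$ and $Z$. Entropies add until the space is full, just as for a random matrix. Taking erasures on both sides in (M) shows that if rows and columns of $G_m$ are kept independently with probabilities $a$ and $c$, the expected rank is $(\min\{a,c\}+o(1))L$.

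For $\theta\le1$, the bit error statement cannot be strengthened to word errors over a BSC, because the last row of $G$ has weight one. For $\theta>1$ we leave this question open.

\section{Free Energies and the Correct Decoding Exponent}

We return to the setting of Subsection 2.1, with $0<q,p<1/2$ and $x(u)=uG$. Limits of random quantities are in probability.

\subsection{The Phase Diagram}

\begin{theorem}
(a) If $h(q)\ge\theta C$, then for every $\beta\in(0,\infty]$ the free energy tends to $F_e(\beta)$, and the magnetization of a Gibbs sample tends to $\tanh(\min\{\beta,\beta_{pg}\}H)$. The same holds for all $q$ and $p$ if $y$ is uniformly distributed instead of being the channel output.

(b) If $h(q)<\theta C$, then for every $\beta\in[\beta_{pg},\infty]$ the free energy tends to $F_f$, and a Gibbs sample differs from the source vector in $o(N)$ positions. This range includes all $\beta\ge1$.
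\end{theorem}

\begin{proof}
The point is that the {\it same} matrix satisfies Theorem 1 for every source and channel. For $a,c\in(0,1)$, let $P_{a,c}$ be the law of $UG+Z$ for a Bernoulli$(a)$ source and a BSC$(c)$. Then
\begin{equation}\label{tilt}
\calZ(\beta)=K_\beta\,P_{q_\beta,p_\beta}(y),\qquad K_\beta\dfn[q^\beta+(1-q)^\beta]^N[p^\beta+(1-p)^\beta]^n,
\end{equation}
and $\frac1N\ln(2^{-n}K_\beta)\to\max_{\alpha,\delta}(s-\beta e)$, which equals $-\beta F_e(\beta)$ for $\beta\le\beta_{pg}$.

(a) If $s(a,c)\ge0$, Theorem 1 and the identity in (\ref{balance}) show that $P_{a,c}$ has entropy $n\ln2-o(N)$. Marton's inequality \cite{Marton} states that a law at divergence $D$ from the uniform law on $\F^n$ can be coupled with it at expected Hamming distance at most $\sqrt{nD/2}$. Here this is $o(N)$. (Similar uses of transportation for good channel codes appear in \cite{PV}.)

Changing one bit of $y$ changes $\ln P_{a,c}(y)$ by at most $|\ln\frac{1-c}c|$. So its mean under the uniform law is within $o(N)$ of its mean under $P_{a,c}$. By the bounded differences inequality, for uniform $y$,
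\begin{equation}\label{flat}
\frac1N\ln[2^nP_{a,c}(y)]\to0\qquad\mbox{if }s(a,c)\ge0 .
\end{equation}
For arbitrary $a,c$ and $\epsilon>0$, Markov's inequality gives
\begin{equation}\label{upper}
\Pr\{2^nP_{a,c}(y)>e^{N\epsilon}\}\to0 .
\end{equation}
If $h(q)\ge\theta C$, the coupling applies to $P_{q,p}$ too. Then (\ref{flat}) and (\ref{upper}) hold also for the channel output. The rest of the proof uses only these two statements.

For $\beta\le\beta_{pg}$, the free energy is given by (\ref{tilt}) and (\ref{flat}). Next, let ${\cal N}(\alpha,\delta)$ be the number of messages of type $(\alpha,\delta)$. Clearly,
$${\cal N}(\alpha,\delta)\,a^{N\alpha}(1-a)^{N(1-\alpha)}c^{n\delta}(1-c)^{n(1-\delta)}\le P_{a,c}(y).$$
Apply (\ref{upper}) on a sufficiently fine finite grid of pairs $(a,c)$. For every $\epsilon>0$, with probability tending to one, all types satisfy ${\cal N}(\alpha,\delta)\le e^{N[s(\alpha,\delta)+\epsilon]}$. In particular, types with $s<-\epsilon$ are empty. There are only polynomially many types. Hence, for every $\beta\le\infty$, the free energy is at least $F_e(\beta)-o(1)$. Moreover, by compactness, the types outside any neighborhood of the minimizer of (\ref{Fe}) have a free energy exceeding $F_e(\beta)$ by a positive constant.

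For $\beta\le\beta_{pg}$, the type of a Gibbs sample therefore tends to the minimizer. Taking $\beta=\beta_{pg}$, we see that there is a message whose type tends to $(q_{\beta_{pg}},p_{\beta_{pg}})$. This one message bounds the free energy by $F_g+o(1)$ for every $\beta$. Thus the free energy and the type converge as claimed for $\beta>\beta_{pg}$ as well.

(b) Let $w=(U,Z)$. Put $B_i=2H$ on the $N$ source coordinates and $B_i=B$ on the $n$ channel coordinates. With $v=(u,uG)$, the energy of the message $U+u$ exceeds that of $U$ by
$$\calE_w(v)=\sum_{i:\,v_i=1}B_i(1-2w_i).$$
The function $\Psi(w)=\ln\sum_ve^{-\beta_{pg}\calE_w(v)}$ is non--negative, non--decreasing and convex on $[0,1]^{N+n}$. Let $w^*$ be distributed as source and noise with parameters $(q_{\beta_{pg}},p_{\beta_{pg}})$. Then $\bE\Psi(w^*)$ is the equivocation at these parameters, which is $o(N)$ by Theorem 1.

Since $\beta_{pg}<1$, we have $q_{\beta_{pg}}>q$ and $p_{\beta_{pg}}>p$. So $w^*$ can be obtained from $w$ by independently turning zeros into ones, each with probability at least some fixed $\epsilon\in(0,1)$. By Jensen's inequality and monotonicity, $\bE\Psi(w+\epsilon(1-w))=o(N)$, with real arithmetic. Now $1-2[w_i+\epsilon(1-w_i)]=(1-\epsilon)(1-2w_i)-\epsilon$. Put $\beta_0=(1-\epsilon)\beta_{pg}$ and $\lambda=\epsilon\beta_{pg}\min\{2H,B\}$, and let $|v|$ denote Hamming weight. By Markov's inequality, there is $t_N=o(N)$ such that, with probability tending to one,
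$$\sum_ve^{-\beta_0\calE_w(v)+\lambda|v|}\le e^{t_N}.$$
For finite $\beta\ge\beta_0$, raising this to the power $\beta/\beta_0\ge1$ gives, for every $\eta\ge0$,
$$\sum_{v:\,|v|\ge\eta N}e^{-\beta\calE_w(v)}\le e^{(\beta/\beta_0)(t_N-\lambda\eta N)}.$$
The term $v=0$ equals one. Taking $\eta=0$ shows that the free energy is asymptotically that of the correct message, namely $F_f$. Taking $\eta>0$ proves the claim on the Gibbs sample. For $\beta=\infty$, every $v$ with $\calE_w(v)\le0$ has $|v|\le t_N/\lambda$ and $\calE_w(v)\ge-t_N/\beta_0$, which gives both claims.
\end{proof}

\noindent{\bf Discussion:}
Theorem 3 covers the whole glassy phase of \cite{Merhav}, its boundaries with the other two phases, and the triple point. In particular, when $h(q)>\theta C$, the word MAP decoder of this fixed code returns a message with the frozen magnetization $\tanh(\beta_{pg}H)$, which exceeds the magnetization $\tanh H$ of the source. The theorem does not cover $h(q)<\theta C$ with $\beta<\beta_{pg}$. That region contains the paramagnetic--ferromagnetic boundary of the REM, and we do not know whether the present code has the same boundary.

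\subsection{The Correct Decoding Exponent}

Let $P_c=\sum_y\max_uP(u)P(y|x(u))$ be the probability of correct word MAP decoding.

\begin{theorem}
If $h(q)\ge\theta C$, the code $x(u)=uG$ satisfies $-\frac1N\ln P_c\to F_g-\theta\ln2$. No sequence of codes with $n/N\to\theta$ has a smaller exponent.
\end{theorem}

\begin{proof}
With $y$ uniform, $P_c=2^n\,\bE\max_uP(u)P(y|x(u))$. Theorem 3(a) at $\beta=\infty$ gives $P_c\ge2^ne^{-NF_g-o(N)}$ for our code. The converse is Arimoto's argument \cite{Arimoto}. Every code has $\bE\calZ(\beta)=2^{-n}K_\beta$. Since $\beta_{pg}\ge1$, Jensen's inequality gives
$$P_c\le2^n\,\bE\big\{\calZ(\beta_{pg})^{1/\beta_{pg}}\big\}\le2^n\big(2^{-n}K_{\beta_{pg}}\big)^{1/\beta_{pg}}=2^ne^{-NF_g+o(N)}.\qedhere$$
\end{proof}

The relation between the correct decoding exponent and the glassy free energy, found in \cite{Merhav} as an ensemble average, thus holds for a single algebraic encoder, simultaneously for all fields and noise levels beyond the Shannon limit.

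\end{document}
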